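# The Cost of Universality on the Whole Space: A Sharp Depth–Size Trade-off for Sigmoidal Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sigmoidal neural networks are universal on compact sets, but a network that represents a density or a wave function must also be integrable, or square integrable, over $\mathbb R^n$. One hidden layer cannot achieve this, and the number of neurons needed with more layers has been unknown. We determine it at every depth for the logistic, hyperbolic tangent, arctangent, and error function activations, with arbitrary real weights. *With $L\ge2$ hidden layers, the smallest nonzero network in $L^p(\mathbb R^n)$ has $2^{n^{1/(L-1)}}$ neurons, up to a factor $O(n+L)$.* This has several consequences. First, a smaller network approximates no function in $L^p(\mathbb R^n)$ better than zero does. Second, the same factor converts any approximation on a cube into one on the whole space, at the same depth. Third, the Gaussian and the indicator of a cube exhibit a superpolynomial separation between every two consecutive depths. Fourth, the same method shows that classifying the parity of $n$ real inputs without error costs $2^{n^{1/L}}$ neurons, again up to a factor $O(n+L)$, also for SiLU, Mish, and GELU.

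## Highlights

- The lower bounds allow arbitrary weights and arbitrary skip connections.
- The matching networks are explicit nested finite differences of the activation.
- Two sigmoidal hidden layers are universal in $L^p(\mathbb R^n)$, but need $2^{n-1}$ neurons for a task that ReLU performs with $2n+1$.
- Polynomial size first becomes possible at depth $(1+o(1))\log n/\log\log n$.

## 1. Introduction

A sigmoidal neuron is never completely silent. Far from its threshold its output approaches a constant without reaching it. On a bounded set this residue is harmless, and one hidden layer is universal there [1], as it is for every continuous non-polynomial activation [2]. One hidden layer also suffices on $\mathbb R^n$ when the error is integrated against a finite measure [3], or when a continuous target vanishing at infinity is approximated uniformly [4]. With Lebesgue measure, the residues of the neurons must cancel exactly in every direction. *How large must a network be for this to happen?*

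For activations that vanish on a half-line the answer is favorable. Narrow deep ReLU networks are dense in $L^p(\mathbb R^n)$ [6, 7], and so are ReLU networks with two hidden layers [5]. For the Heaviside function, [8] showed that two hidden layers give localized approximation while one does not. Much less is known for the smooth sigmoids used in practice. It was proved in [5] that one hidden layer produces no nonzero element of $L^p(\mathbb R^n)$ when $n\ge2$. In the other direction, extending a ReLU construction of [10], Bui-Thanh [9] built an integrable kernel by feeding one finite difference of the activation into the *step size* of the next. That kernel was a tool for approximation on compacta. It has $n$ hidden layers, each connected to the input. To our knowledge, no superlinear lower bound was available at any depth $L\ge2$.

The question belongs to the study of depth separation. Two and three layers were separated in [11], and widely different depths in [12] for semi-algebraic activations. Complexity-theoretic barriers to separating higher constant depths under probability measures were identified in [13]. Recent work separates constant from logarithmic depth under norm constraints [14] and studies sigmoidal circuits on Boolean inputs [15]. For the product of $n$ numbers, [16] gave a shallow network with $2^n$ neurons and a matching shallow lower bound. Then [17] arranged such networks in a tree of size $2^{O(n^{1/L})}$.

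Our objective is to settle the size needed for integrability, and hence for approximation in $L^p(\mathbb R^n)$, at every depth. The contributions are as follows: i) we extend the step-size construction of [9] so that it cuts off any network outside a cube without adding a layer (Theorem 1); ii) we prove that this construction is essentially optimal among all networks (Theorem 3); iii) for every target, we determine the cost of approximation on $\mathbb R^n$, up to a polynomial, in terms of the cost on cubes (Theorem 4); iv) we obtain a depth hierarchy with the exact leading constant in the exponent (Corollary 1); and v) we prove an analogue for real inputs of Håstad's parity theorem [18] (Theorem 5).

Section 2 fixes notations, and Section 3 contains the construction. Section 4 develops the lower bound for an abstract class of activations, which we call rigid. Section 5 shows that the usual activations belong to this class. Sections 6 and 7 derive the main results, and Section 8 concludes.

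## 2. Notations

Throughout, $n\ge2$, $1\le p<\infty$, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb R^n)$ for Lebesgue measure. We write
$$\kappa(N):=1+\lfloor\log_2N\rfloor .$$
The activation $\sigma:\mathbb R\to\mathbb R$ is real analytic and not a polynomial. It is a *sigmoid* if it is also bounded and increasing.

Let $V_0$ be the space of affine functions on $\mathbb R^n$. For $\ell=1,\dots,L$, choose *preactivations* $f_{\ell,1},\dots,f_{\ell,N_\ell}\in V_{\ell-1}$ and put
$$V_\ell:=V_0+\operatorname{span}\{\sigma(f_{\ell,1}),\dots,\sigma(f_{\ell,N_\ell})\}.\tag{1}$$
An element of $V_L$ is a *network* of shape $(N_1,\dots,N_L)$, depth $L$, and size $\sum_\ell N_\ell$. It is *plain* if only the first layer reads the input, that is, if the summand $V_0$ in (1) is replaced by the constants.

Any acyclic architecture with $N$ neurons, and at most $L$ neurons on each path, can be given the shape $(N,\dots,N)$. Indeed, place in layer $\ell$ a copy of every neuron of depth at most $\ell$. Our lower bounds therefore cover all skip connections. The networks in our upper-bound theorems are plain.

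We denote by $\mathcal V_\ell$ the vector space of all networks of depth at most $\ell$, by $\mathcal V_{-1}$ the constants, and by $\mathcal V$ the union of these spaces.

## 3. Nested finite differences and cut-off

Following [9], we let the step sizes of a finite difference be outputs of earlier layers. Here we use several independent steps at once. For $t\in\mathbb R$ and $\boldsymbol h\in\mathbb R^m$, define
$$\mathcal B(t,\boldsymbol h):=\sum_{S\subseteq\{1,\dots,m\}}(-1)^{m-|S|}\,\sigma\Big(t+\sum_{j\in S}h_j\Big).$$
This uses $2^m$ neurons. Applying the fundamental theorem of calculus once for each step gives the following.

**Lemma 1.** $\displaystyle \mathcal B(t,\boldsymbol h)=h_1\cdots h_m\int_{[0,1]^m}\sigma^{(m)}(t+\boldsymbol s\cdot\boldsymbol h)\,d\boldsymbol s.$

The next network is the product tree of [16, 17]. We need the fact that its error is small relative to the product itself.

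**Lemma 2.** Let $m\ge2$, $D\ge0$, $0<\eta<1$, and $r:=\lceil n/m^D\rceil$. There exist a partition $J_1,\dots,J_r$ of $\{1,\dots,n\}$ and a plain network of depth $D$ and size at most $2^m(n+D)$ whose $r$ outputs satisfy
$$\Big|P_k(\boldsymbol t)-\prod_{j\in J_k}t_j\Big|\le\eta\prod_{j\in J_k}|t_j|,\qquad \boldsymbol t\in[-1,1]^n .$$

*Proof.* For $D=0$ take $P_k=t_k$. For $1\le q\le m$ choose $b$ with $\sigma^{(q)}(b)\ne0$. By Lemma 1,
$$\frac{\mathcal B(b,\theta\boldsymbol h)}{\theta^q\sigma^{(q)}(b)}=h_1\cdots h_q\,(1+O(\theta))$$
uniformly on $[-2,2]^q$ as $\theta\to0$. In each layer, split the current outputs into as few groups of size at most $m$ as possible, and apply this gate to each group. Layer $\ell$ has $\lceil n/m^\ell\rceil$ gates, so there are at most $n+D$ gates. For small $\theta$, all intermediate values stay in $[-2,2]$ and the accumulated relative error is at most $\eta$. ∎

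**Theorem 1 (Cut-off at the same depth).** Let $\sigma$ be a sigmoid, $L\ge2$, $m:=\lceil n^{1/(L-1)}\rceil$, and $Q:=[-R,R]^n$. Let $G$ be a plain network of depth $L$ and size $S$. Then $G\mathbf 1_Q$ is a limit in $L^p(\mathbb R^n)$ of plain networks of depth $L$ and size at most $2^m(S+2n+L)$.

*Proof.* An affine change of the values of $\sigma$ does not change the networks, so assume its limits are $0$ and $1$. Write $G=\sum_{i=0}^{N_L}c_i\sigma(g_i)$, where $g_0$ is constant and accounts for the output bias. All $g_i$ are bounded, because $G$ is plain and $L\ge2$.

Apply Lemma 2 with $D=L-2$, so that $r\le m$. Rescale the outputs $\boldsymbol P=(P_1,\dots,P_r)$ so that each equals $1$ at $\boldsymbol e:=(1,\dots,1)$. For $\lambda>0$ define
$$H(\boldsymbol x,\boldsymbol t):=\sum_ic_i\,\mathcal B\big(g_i(\boldsymbol x)-r\lambda,\ \lambda\boldsymbol P(\boldsymbol t)\big).$$
As $\lambda\to\infty$,
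$$H(\boldsymbol x,\boldsymbol e)=\sum_ic_i\sum_{k=0}^r(-1)^k\binom rk\sigma\big(g_i(\boldsymbol x)-k\lambda\big)\longrightarrow G(\boldsymbol x)$$
uniformly. It therefore suffices to approximate $H(\cdot,\boldsymbol e)\mathbf 1_Q$ for fixed $\lambda$. Lemmas 1 and 2 give a constant $C$ such that
$$|H(\boldsymbol x,\boldsymbol t)|\le C\,t_1\cdots t_n,\qquad \boldsymbol x\in\mathbb R^n,\quad \boldsymbol t\in[0,1]^n.\tag{2}$$

Let $\beta_\theta(u):=\sigma((u+R)/\theta)-\sigma((u-R)/\theta)$. This is the convolution of $\mathbf 1_{[-R,R]}$ with the approximate identity $\theta^{-1}\sigma'(\cdot/\theta)$. Thus $0\le\beta_\theta\le1$, $\int\beta_\theta=2R$, and $\beta_\theta\to\mathbf 1_{[-R,R]}$ almost everywhere as $\theta\to0$. Set
$$F_\theta(\boldsymbol x):=H\big(\boldsymbol x,\beta_\theta(x_1),\dots,\beta_\theta(x_n)\big).$$
By bounded convergence, $F_\theta\to H(\cdot,\boldsymbol e)$ in $L^p(Q)$. Outside $Q$, (2) yields
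$$\int_{Q^c}|F_\theta|^p\le C^p\int_{Q^c}\prod_j\beta_\theta(x_j)\,d\boldsymbol x=C^p\Big[(2R)^n-\int_Q\prod_j\beta_\theta(x_j)\,d\boldsymbol x\Big]\longrightarrow0 .$$

The functions $\beta_\theta(x_j)$ and the tree occupy layers $1,\dots,L-1$, in parallel with the corresponding layers of $G$. Hence $F_\theta$ is plain of depth $L$. Its size is at most
$$2n+2^m(n+L-2)+(S-N_L)+2^m(N_L+1)\le2^m(S+2n+L).\qquad∎$$

## 4. An abstract framework for lower bounds

We shall find a direction along which some neuron of the last layer stays active and cannot be cancelled by the others. For this we need to know which cancellations are possible.

**Definition 1 (Rigid activation).** A *profile* is a finite sum $\phi(t)=c_0+\sum_kc_k\sigma(a_kt+b_k)$. Two nonconstant functions $g,g'$ are *similar* if $g'=ag+b$ for some real $a\ne0$ and $b$. We call $\sigma$ *rigid* if the following holds in every dimension. Whenever $g_1,\dots,g_M\in\mathcal V$ are nonconstant and pairwise dissimilar, and profiles $\phi_j$ make $\sum_j\phi_j(g_j)$ affine, every $\phi_j$ is constant.

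We treat two families of operations $T_v$ together.

**(A) Going to infinity.** Here $\sigma$ is a sigmoid, the index $v$ is a vector in $\mathbb R^n$, and
$$T_vg(\boldsymbol x):=\lim_{s\to+\infty}g(\boldsymbol x+sv),$$
provided that this limit is finite for all $\boldsymbol x$. A set of indices is *$k$-large* if it is a linear subspace of codimension at most $k$. Every network is uniquely of the form $\boldsymbol w(g)\cdot\boldsymbol x$ plus a bounded function, and we call $\boldsymbol w(g)$ its *slope*.

**(B) Fixing variables.** The index $v$ is an assignment of real values to some of the variables, and $T_vg$ is the resulting function on $\mathbb R^n$. A set of indices is *$k$-large* if it consists of all assignments that leave free a given set of at most $k$ variables.

In both settings, the intersection of a $k$-large set and a $k'$-large set is $(k+k')$-large.

**Lemma 3.** For $g\in\mathcal V$ and any index $v$, one of the following holds:

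i) $T_vg$ exists and belongs to $\mathcal V$, and $T_v\phi(g)=\phi(T_vg)$ for every profile $\phi$.

ii) We are in setting (A), $|g(\boldsymbol x+sv)|\to\infty$ for all $\boldsymbol x$, and $T_v\phi(g)$ is constant for every profile $\phi$.

In setting (A), case i) occurs exactly when $\boldsymbol w(g)\cdot v=0$, and then $\boldsymbol w(T_vg)=\boldsymbol w(g)$.

*Proof.* In (B), $T_v$ is composition with an affine map. In (A), write $g$ as an affine function plus $\sum_kc_k\sigma(f_k)$. By induction on the depth, each $T_v\sigma(f_k)$ exists and is a bounded network. If $\boldsymbol w(g)\cdot v=0$, the affine part is unchanged by the translation. Otherwise it tends to infinity with a sign independent of $\boldsymbol x$, and profiles have finite limits at both ends. ∎

Let $K_v$ be the space of networks $g$ for which $T_vg$ exists and is constant. In the rest of this section, the spaces $V_\ell$ and $K_v$ and their subspaces are taken modulo constants.

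**Definition 2 (Order).** A space $V$ of networks has *order at most $k$* if, for every nonzero subspace $E\subseteq V$, there exist a nonzero linear functional $\lambda$ on $E$ and a $k$-large set $X$ such that
$$\lambda=0\ \text{ on }E\cap K_v\quad\text{for every }v\in X .$$

Requiring one functional for all $v\in X$ is what allows us to intersect several such sets.

In (A), the space $V_0$ has order $0$, because $V_0\cap K_v=\{0\}$. In (B), it has order at most $1$: choose a variable on which some element of $E$ depends, leave it free, and let $\lambda$ be its coefficient.

The next lemma rests on a halving argument familiar from teaching dimension [22] and polynomial identity testing [23].

**Lemma 4 (Isolation).** Let $V$ have order at most $k$, and let $g_1,\dots,g_M\in V$ be nonconstant and pairwise dissimilar. Put $k':=\max\{1,k\}+k\lfloor\log_2M\rfloor$. There exist $i$ and a $k'$-large set $X$ such that, for every $v\in X$, the function $T_vg_i$ exists, is nonconstant, and is not similar to any $T_vg_j$ with $j\ne i$.

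*Proof.* We may rescale each $g_j$. We first find a nonempty set $I_0\subseteq\{1,\dots,M\}$ and a $\max\{1,k\}$-large set $X_0$ such that, for $i\in I_0$ and $v\in X_0$:

- (a) $T_vg_i$ exists and is nonconstant;
- (b) if $T_vg_j=aT_vg_i+b$ with $a\ne0$, then $j\in I_0$ and $a=1$, so that $g_j-g_i\in K_v$.

Suppose we are in (A) and some $g_j$ has slope $\boldsymbol w\ne0$. Let $I_0$ index the functions whose slopes are nonzero multiples of $\boldsymbol w$. Rescale them to have slope $\boldsymbol w$, and set $X_0:=\boldsymbol w^\perp$. Since $T_v$ preserves slopes, (a) and (b) hold.

In all other cases every $T_vg_j$ exists. Apply Definition 2 to $\operatorname{span}\{g_j\}$ to obtain $\lambda_0$ and $X_0$. Let $I_0:=\{j:\lambda_0(g_j)\ne0\}$, and rescale so that $\lambda_0(g_j)=1$ on $I_0$. Then $g_i\notin K_v$, which is (a). Under the hypothesis of (b) we have $g_j-ag_i\in K_v$, and hence $\lambda_0(g_j)=a$. This proves (b).

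Now suppose that $I_s$ has at least two elements. The span of the differences $g_j-g_{j'}$, with $j,j'\in I_s$, is nonzero. Definition 2 gives a functional $\lambda_{s+1}$ on this span and a $k$-large set $X_{s+1}$. The relation $\lambda_{s+1}(g_j-g_{j'})=0$ divides $I_s$ into at least two equivalence classes. Let $I_{s+1}$ be a smallest class.

After at most $\lfloor\log_2M\rfloor$ rounds, a single index $i$ remains. The set $X:=\bigcap_sX_s$ is $k'$-large. Let $v\in X$, and suppose $T_vg_j$ is similar to $T_vg_i$. By (b), $j\in I_0$ and $g_j-g_i\in K_v$. Whenever $j\in I_s$, it follows that $\lambda_{s+1}(g_j-g_i)=0$, and so $j\in I_{s+1}$. Hence $j=i$. ∎

**Lemma 5 (Adding a layer).** Let $\sigma$ be rigid. If $V_{\ell-1}$ has order at most $k$, then $V_\ell$ has order at most $\max\{1,k\}+k\lfloor\log_2N_\ell\rfloor$.

*Proof.* Choose representatives $g_1,\dots,g_M$ of the similarity classes of nonconstant preactivations in layer $\ell$, so that $M\le N_\ell$. Every $f\in V_\ell$ can be written as
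$$f=a^f+\sum_j\phi_j^f(g_j),$$
with $a^f$ affine and $\phi_j^f$ profiles. By rigidity, each $\phi_j^f$ is unique modulo constants, and hence depends linearly on $f$ modulo constants.

Let $E\subseteq V_\ell$ be a nonzero subspace. Let $J$ be the set of $j$ for which $\phi_j^f$ is nonconstant for some $f\in E$. If $J$ is empty, then $E\subseteq V_0\subseteq V_{\ell-1}$ and we are done. Otherwise apply Lemma 4 to $\{g_j:j\in J\}$ to obtain $i$ and $X$. Choose $t_0,t_1$ such that
$$\lambda(f):=\phi_i^f(t_1)-\phi_i^f(t_0)$$
is a nonzero functional on $E$.

Let $v\in X$ and $f\in E\cap K_v$. By Lemma 3, each $T_v\phi_j^f(g_j)$ is either constant or equal to $\phi_j^f(T_vg_j)$. Since $T_vf$ exists, so does $T_va^f$, and it is affine. As $T_vf$ is constant, the sum of $\phi_j^f(T_vg_j)$ is affine, where $j$ runs over those elements of $J$ for which $T_vg_j$ exists and is nonconstant.

Merge the terms of this sum whose arguments are similar. By Lemma 4, the $i$th term is merged with no other. Rigidity forces $\phi_i^f$ to be constant, and thus $\lambda(f)=0$. ∎

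**Theorem 2.** Let $\sigma$ be rigid, and let $F$ be a nonconstant network of shape $(N_1,\dots,N_L)$.

i) If $\sigma$ is a sigmoid, there is a subspace $X\subseteq\mathbb R^n$ of codimension at most $\prod_{\ell=2}^L\kappa(N_\ell)$ such that, for every $v\in X$, $F(\cdot+sv)$ does not converge pointwise to a finite constant as $s\to+\infty$.

ii) There is a set of at most $\prod_{\ell=1}^L\kappa(N_\ell)$ variables such that $F$ remains nonconstant however some or all of the other variables are fixed.

*Proof.* In (A), Lemma 5 shows that $V_1$ has order at most $1$. In (B), $V_0$ has order at most $1$. Each subsequent layer multiplies the bound by $\kappa(N_\ell)$. Finally, apply Definition 2 to $E=\operatorname{span}\{F\}$. Since $\lambda(F)\ne0$, we have $F\notin K_v$ for every $v\in X$. ∎

## 5. Many standard activation functions are rigid

Rigidity is a weak form of identifiability, which was established for shallow hyperbolic tangent networks in [19], for generic deep ones in [20], and for arbitrary ones in [21]. It is only a tool here. We give direct proofs of the three lemmas below in Appendix A.

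### 5.1. Logistic, hyperbolic tangent, and related functions are rigid

**Lemma 6.** Let $A,B$ be real rational functions without poles on $[0,\infty]$, with $B(0)+B(\infty)=0$. If $\sigma(t)=A(e^t)+tB(e^t)$ is nonconstant, then it is rigid.

Taking $B=0$ covers the logistic function and the hyperbolic tangent. Taking $A=0$ and
$$B(w)=\frac w{1+w}-\frac12\qquad\text{or}\qquad B(w)=\frac{(1+w)^2-1}{(1+w)^2+1}-\frac12$$
covers $\mathrm{SiLU}(t)-t/2$ and $\mathrm{Mish}(t)-t/2$, respectively.

### 5.2. The arctangent and the error function are rigid

**Lemma 7.** The function $\arctan t$ is rigid.

**Lemma 8.** The functions $\operatorname{erf}t$ and $t\operatorname{erf}t$ are rigid.

Up to a scaling of argument and value, $t\operatorname{erf}t$ is $\mathrm{GELU}(t)-t/2$.

## 6. Universality with sharp sizes

In this section $\sigma$ is any rigid sigmoid, such as the logistic function, $\tanh$, $\arctan$, or $\operatorname{erf}$.

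**Theorem 3 (Size of an integrable network).** Let $1\le k\le n$. If a nonzero network of shape $(N_1,\dots,N_L)$ belongs to $L^p(\mathbb R^k\times(0,1)^{n-k})$, then
$$k\le\prod_{\ell=2}^L\big(1+\lfloor\log_2N_\ell\rfloor\big).\tag{3}$$
In particular, a nonzero network in $L^p(\mathbb R^n)$, with any acyclic architecture of depth $L\ge2$, has at least $2^{n^{1/(L-1)}-1}$ neurons.

*Proof.* Such a network $F$ is nonconstant. If (3) fails, the subspace $X$ of Theorem 2 i) contains a nonzero $v\in\mathbb R^k\times\{0\}$. For a ball $U$ in the domain,
$$\int_U|F(\boldsymbol x+sv)|^p\,d\boldsymbol x=\int_{U+sv}|F|^p\longrightarrow0 .$$
Fatou's lemma excludes case ii) of Lemma 3 and shows that $T_vF=0$ on $U$. By analyticity $T_vF=0$ everywhere, contradicting Theorem 2.

For the last assertion, use the shape $(N,\dots,N)$ to obtain $n\le(1+\log_2N)^{L-1}$. ∎

**Remark 1.** For $L=1$, (3) reads $k\le1$, which is the threshold found in [5]. For $L=2$ and $k=n$, it reads $N_2\ge2^{n-1}$. This value is attained, for the four sigmoids above, by
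$$\mathcal B\big(x_n,(\beta_1(x_1),\dots,\beta_1(x_{n-1}))\big),$$
with $\beta_1$ as in the proof of Theorem 1. This function is bounded, and it is integrable by Lemma 1 because $\sigma^{(n-1)}\in L^1(\mathbb R)$. It is nonzero because a difference with nonzero step maps a nonconstant function with finite limits to another such function.

We now compare approximation on $\mathbb R^n$ with approximation on cubes. Let $0\ne f\in L^p(\mathbb R^n)$ and $0<\varepsilon\le1$.

- $\mathcal N_L(f,\varepsilon)$ is the least size of a plain network $F$ of depth $L$ with $\|f-F\|_p<\varepsilon\|f\|_p$.
- $\mathcal N_L^{\rm cube}(f,\varepsilon)$ is the least size of a plain network $G$ of depth $L$ with $\|f-G\mathbf 1_Q\|_p<\varepsilon\|f\|_p$ for some $Q=[-R,R]^n$.

The second quantity, in which the cut-off is free, is the one that the theory on compacta controls.

**Theorem 4 (Cost of the whole space).** For $L\ge2$ and $\rho:=n^{1/(L-1)}$,
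$$\max\big\{\mathcal N_L^{\rm cube}(f,\varepsilon),\ 2^{\rho-1}\big\}\ \le\ \mathcal N_L(f,\varepsilon)\ \le\ 2^{\rho+1}\big(\mathcal N_L^{\rm cube}(f,\varepsilon)+2n+L\big)\ <\ \infty .$$

*Proof.* If $\|f-F\|_p<\varepsilon\|f\|_p$, then $F$ is a nonzero element of $L^p(\mathbb R^n)$. Theorem 3 gives one lower bound. The convergence $F\mathbf 1_Q\to F$ as $R\to\infty$ gives the other. The upper bound is Theorem 1.

For finiteness, approximate $f$ by a continuous function of compact support and apply [1] on a cube containing that support. The depth can then be raised, at the cost of one neuron per layer, because
$$\frac{\sigma(b+\theta u)-\sigma(b)}{\theta\sigma'(b)}\longrightarrow u\qquad(\theta\to0)\tag{4}$$
uniformly on bounded sets when $\sigma'(b)\neq0$. ∎

**Corollary 1 (Depth hierarchy).** For every $L\ge2$ and $0<\varepsilon\le1$,
$$\tfrac12\,2^{n^{1/(L-1)}}\le\mathcal N_L\big(\mathbf 1_{[-1,1]^n},\varepsilon\big)\le4(n+L)\,2^{n^{1/(L-1)}},$$
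and, with an absolute constant $C$,
$$\tfrac12\,2^{n^{1/(L-1)}}\le\mathcal N_L\big(e^{-|\boldsymbol x|^2},\varepsilon\big)\le C\Big(L+\frac{n+\ln(1/\varepsilon)}\varepsilon\Big)2^{n^{1/(L-1)}}.$$

*Proof.* For the cube, take $G=1$, which has size $L$.

For $f=e^{-|\boldsymbol x|^2}$, let $\eta:=\varepsilon/3$, $u_0:=n+2\ln(1/\eta)$, and $K:=\lceil u_0/\eta\rceil$. Define $\psi(u):=e^{-k\eta}$ on $[(k-1)\eta,k\eta)$ for $1\le k\le K$, and $\psi(u):=0$ for $u\ge K\eta$. For $u<K\eta$ we have $|e^{-u}-\psi(u)|\le\eta e^{-u}$. Moreover,
$$\int_{|\boldsymbol x|^2\ge u_0}f^p\le e^{-pu_0/2}\int_{\mathbb R^n} f^{p/2}=e^{-pu_0/2}\,2^{n/2}\|f\|_p^p\le\eta^p\|f\|_p^p .$$
Hence $\|f-\psi(|\boldsymbol x|^2)\|_p\le2\eta\|f\|_p$.

Take a cube $Q$ containing the support of $\psi(|\boldsymbol x|^2)$. Replace the $K$ jumps of $\psi$ by $K$ steep sigmoids. By bounded convergence, the resulting error in $L^p(Q)$ is arbitrarily small. Next choose $b$ with $\sigma''(b)\ne0$, and replace each $x_j^2$ by
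$$\frac{\sigma(b+\theta x_j)-2\sigma(b)+\sigma(b-\theta x_j)}{\theta^2\sigma''(b)},$$
which converges to it uniformly on $Q$. Together with (4), this gives $\mathcal N_L^{\rm cube}(f,\varepsilon)\le2n+K+L$. Theorem 4 completes the proof. ∎

Thus, for either target and for fixed $L$ and $\varepsilon$,
$$\log_2\mathcal N_L=n^{1/(L-1)}+O(\log n).$$
In particular, $\mathcal N_L$ is superpolynomial in $\mathcal N_{L+1}$ for every $L\ge2$. The least depth that permits polynomial size is $(1+o(1))\log n/\log\log n$, and depth $\lceil\log_2n\rceil+1$ permits size $O(n)$.

**Remark 2.** With ReLU, the $2n+1$ neurons in
$$\mathrm{ReLU}\Big(1-\lambda\sum_j\big[\mathrm{ReLU}(x_j-1)+\mathrm{ReLU}(-x_j-1)\big]\Big)$$
approximate the indicator of the cube in $L^p(\mathbb R^n)$ as $\lambda\to\infty$. Two ReLU layers therefore beat every constant number of rigid sigmoidal layers by a factor $2^{n^{\Omega(1)}}$.

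**Remark 3.** For bounded parameters the obstruction is already visible on a finite cube. Fix $f\ne0$, $\varepsilon<1$, a shape violating (3) with $k=n$, and any bound on the parameters. For all large $R$, no such network has error at most $\varepsilon\|f\|_p$ in $L^p([-R,R]^n)$. Otherwise a convergent subsequence of parameters would, by Fatou's lemma, produce a nonzero network of that shape in $L^p(\mathbb R^n)$.

## 7. Parity of real inputs

The second half of Theorem 2 gives a result on a compact domain.

**Theorem 5.** Let $\sigma$ be rigid, or be SiLU, Mish, or GELU, and let $L\ge1$.

i) Suppose a network $F$, with any acyclic architecture of depth $L$, has the sign of $x_1\cdots x_n$ at almost every point of $[-1,1]^n$. Then it has at least $\frac12\,2^{n^{1/L}}$ neurons.

ii) For every $0<\eta<1$, some plain network of depth $L$ and size at most $2(n+L)2^{n^{1/L}}$ satisfies $|F-x_1\cdots x_n|\le\eta|x_1\cdots x_n|$ on $[-1,1]^n$. In particular, it has the correct sign.

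*Proof.* Assertion ii) is Lemma 2 with $D=L$ and $m=\lceil n^{1/L}\rceil$.

For i), a network with activation $\sigma$ is also an acyclic network with activation $\sigma(t)-t/2$, with the same depth and number of neurons, since the linear terms can be carried by skip connections. By Section 5, we may therefore assume that $\sigma$ is rigid.

The function $F$ changes sign across each coordinate hyperplane. By continuity and analyticity, it vanishes on all of them. Fixing any single variable at zero thus makes $F$ constant, so the set in Theorem 2 ii) contains all $n$ variables. If $F$ has $N$ neurons, this gives $n\le\kappa(N)^L$. ∎

**Remark 4.** It was conjectured in [17] that the product tree is essentially optimal for uniform approximation. Theorem 5 proves its optimality for pointwise relative error. It does not address absolute error, which does not force $F$ to vanish on the coordinate hyperplanes.

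## 8. Conclusions

We have determined, up to a factor $O(n+L)$, the size of the smallest nonzero integrable network at every depth for the classical sigmoids. Finite differences whose steps are computed by earlier layers attain this size, and no choice of weights or skip connections does substantially better. The same quantity governs the passage from approximation on cubes to approximation in $L^p(\mathbb R^n)$ for every target.

The lower bounds rely on exact cancellation, forced by infinite measure in Section 6 and by zero classification error in Section 7. With unrestricted weights, they give no separation at a fixed positive error under a probability measure, which is the setting of the barriers in [13]. We do not know whether Theorem 3 holds for every analytic sigmoid.

## Appendix A. Proofs of results in Section 5

We use the following case of Ax's theorem [24, Theorem 3]. *If $u_1,\dots,u_r$ are complex-valued analytic functions on $\mathbb R^n$ that are linearly independent over $\mathbb Q$ modulo constants, then*
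$$\operatorname{trdeg}_{\mathbb C}\mathbb C(u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})\ge r+\operatorname{rank}(\partial u_k/\partial x_j),\tag{5}$$
*where the rank is taken at a generic point.*

By analyticity, a profile $\phi$ is constant as soon as $\phi(g)$ is constant for one nonconstant network $g$.

**Proof of Lemma 6.** Since $\sigma(t)=B(\infty)|t|+O(1)$, every profile has the form $c|t|+O(1)$. Hence an affine profile is constant.

Suppose rigidity fails, and discard the constant profiles from the offending sum $\sum_j\phi_j(g_j)$. Let $\ell\ge0$ be minimal such that all remaining $g_j$ lie in $\mathcal V_\ell$. Expanding the profiles, we find that
$$\sum_\nu c_\nu\sigma(f_\nu)\quad\text{is affine},\tag{6}$$
where each $f_\nu$ is similar to some $g_j$. Call $\nu$ *top* if $f_\nu\notin\mathcal V_{\ell-1}$. Fix networks of depth at most $\ell$ for the $g_j$, and let $\mathcal P\subset\mathcal V_{\ell-1}$ be the set of all their preactivations.

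Modulo constants, the coordinates $x_j$, the $f_\nu$, and $\mathcal P$ generate a finitely generated torsion-free additive group $\Lambda$. Let $u_1,\dots,u_r$ be a basis of $\Lambda$, and put $y_k:=e^{u_k}$. For $f\in\Lambda$, the function $e^f$ is a constant times a Laurent monomial in $\boldsymbol y$. Proceeding layer by layer, we see that all generators of $\Lambda$ lie in $\mathbb C(\boldsymbol x,\boldsymbol y)$, and hence so do the $u_k$. The rank in (5) is $n$. Therefore $x_1,\dots,x_n,y_1,\dots,y_r$ are algebraically independent.

The image of $\Lambda$ in $\mathcal V/\mathcal V_{\ell-1}$ is a free abelian group. Thus there is a homomorphism $q:\Lambda\to\mathbb Z$ that vanishes on $\Lambda\cap\mathcal V_{\ell-1}$ and has $q_\nu:=q(f_\nu)\ne0$ for every top $\nu$.

For $z>0$, consider the automorphism of $\mathbb C(\boldsymbol x,\boldsymbol y)$ that fixes $\mathbb C(\boldsymbol x)$ and sends $y_k$ to $z^{q(u_k)}y_k$. It sends $e^f$ to $z^{q(f)}e^f$. By induction over the layers, it fixes $f$ and $\sigma(f)$ for $f\in\mathcal P$. It consequently fixes every $f_\nu$, and every term of (6) that is not top. Applying it to (6) shows that
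$$\sum_{\nu\ \rm top}c_\nu\Big[A\big(z^{q_\nu}e^{f_\nu(\boldsymbol x)}\big)+f_\nu(\boldsymbol x)B\big(z^{q_\nu}e^{f_\nu(\boldsymbol x)}\big)\Big]\quad\text{is independent of }z.\tag{7}$$

Group the top indices according to $f_\nu/q_\nu$ modulo constants. In a group $\Gamma$, write $f_\nu=q_\nu h_\Gamma+b_\nu$. Its contribution to (7) is
$$A_\Gamma\big(ze^{h_\Gamma(\boldsymbol x)}\big)+h_\Gamma(\boldsymbol x)\,B_\Gamma\big(ze^{h_\Gamma(\boldsymbol x)}\big),$$
where $A_\Gamma,B_\Gamma$ are rational, independent of $\boldsymbol x$, and finite at $0$ and $\infty$. Its poles in the complex variable $z$ have the form $\zeta e^{-h_\Gamma(\boldsymbol x)}$, with $\zeta$ in a fixed finite subset of $\mathbb C\setminus\{0\}$.

For distinct groups, $h_\Gamma-h_{\Gamma'}$ is analytic and nonconstant. Hence, for almost every $\boldsymbol x$, no two groups share a pole. By (7), each contribution then has no pole at all, and so is constant in $z$. Using two such points $\boldsymbol x$ with different values of $h_\Gamma$, we conclude that $A_\Gamma$ and $B_\Gamma$ are constant. Therefore the profile
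$$\sum_{\nu\in\Gamma}c_\nu\sigma(q_\nu t+b_\nu)=A_\Gamma(e^t)+tB_\Gamma(e^t)$$
is affine, and hence constant.

Each group lies within one similarity class. Thus $\phi_j(g_j)$ is constant whenever $g_j\notin\mathcal V_{\ell-1}$. There is at least one such $j$, which is a contradiction. ∎

For the other two lemmas, $\sigma$ is odd or even, and it suffices to prove the following.

**(I)** *If $f_1,\dots,f_M\in\mathcal V$ are nonconstant and distinct up to sign, then no nontrivial linear combination of the $\sigma(f_\mu)$ is affine.*

Indeed, expand the profiles in Definition 1 and merge terms whose arguments agree up to sign. Such terms come from the same $g_j$, so (I) makes every $\phi_j(g_j)$ constant.

**Proof of Lemma 7.** Enlarge the list in (I) so that it contains, up to sign, all coordinates $x_j$ and all nonconstant preactivations of fixed networks for the $f_\mu$. Put $y_\mu:=\arctan f_\mu$. After reordering, let $y_1,\dots,y_r$ be a basis of their rational span modulo constants. Every $f_\mu$ is a real affine function of $\boldsymbol x,y_1,\dots,y_r$, and
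$$e^{2iy_\mu}=\frac{1+if_\mu}{1-if_\mu}.$$
Apply (5) with $u_k=2iy_k$. The rank is $n$, because the span contains each $\arctan x_j$. Hence $x_1,\dots,x_n,y_1,\dots,y_r$ are algebraically independent.

Suppose $r<M$. Then $\sum_\mu m_\mu y_\mu$ is constant for some integers $m_\mu$, not all zero. Exponentiating shows that
$$\prod_\mu\Big(\frac{f_\mu-i}{f_\mu+i}\Big)^{m_\mu}$$
is constant. The $2M$ elements $f_\mu\pm i$ are polynomials of degree one in the independent variables. They are pairwise non-proportional. To see this, suppose $f_\mu\pm i=c(f_\nu\pm i)$. The nonconstant parts force $c$ to be real, and the imaginary parts force $c=\pm1$. Hence $f_\mu=\pm f_\nu$, so $\mu=\nu$ and $c=1$.

The constancy of the product now contradicts unique factorization. Thus $r=M$, and (I) follows. ∎

**Proof of Lemma 8.** On a generic line, the functions in (I) remain nonconstant and distinct up to sign. We may therefore work in one variable, where all networks extend to entire functions.

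Let $\mathfrak M(r,u):=\max_{|z|\le r}|u(z)|$, and let $\exp_\ell$ be the $\ell$-fold iterated exponential. Put $\mathcal A_{-1}:=\mathbb C$. For $\ell\ge0$, let $\mathcal A_\ell$ consist of the entire functions with $\mathfrak M(r,u)\le\exp_\ell(r^C)$ for some $C$ and all large $r$. This ring is closed under differentiation and contains $\mathcal V_\ell$. Let $\mathcal K_\ell$ be its field of fractions.

We use four classical facts.

- *Nevanlinna's estimate* [27]. If $u,w$, and $u/w$ are entire, then $\log\mathfrak M(r,u/w)\le3\log^+\mathfrak M(2r,u)+3\log^+\mathfrak M(2r,w)+O(1)$. Hence the entire elements of $\mathcal K_\ell$ lie in $\mathcal A_\ell$.
- *Pólya's inequality* [27]. For entire $\psi$ and nonconstant entire $u$, there is $c>0$ such that $\mathfrak M(r,\psi\circ u)\ge\mathfrak M(c\,\mathfrak M(r/2,u),\psi)$ for all large $r$.
- *Ostrowski's theorem* [25]. Let $\mathcal F\supseteq\mathbb C$ be a differential field of meromorphic functions. If meromorphic functions with derivatives in $\mathcal F$ are algebraically dependent over $\mathcal F$, then a nontrivial complex linear combination of them lies in $\mathcal F$.
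- *The fixed-field theorem* [26]. In a Picard–Vessiot extension with constants $\mathbb C$, an element fixed by the differential Galois group lies in the base field.

The first two facts show, for entire $\psi$ and $u$, that
$$\mathfrak M(r,\psi)\ge e^r\ \text{for large }r\quad\text{and}\quad\psi\circ u\in\mathcal K_\ell\qquad\Longrightarrow\qquad u\in\mathcal A_{\ell-1}.\tag{8}$$

We prove the following claim by induction on $\ell\ge0$. *If $f_1,\dots,f_M\in\mathcal V_\ell\setminus\mathcal V_{\ell-1}$ are distinct up to sign, then the functions $y_\mu:=\operatorname{erf}f_\mu$ are algebraically independent over $\mathcal K_\ell$.*

First,
$$fg\notin\mathcal A_{\ell-1}\qquad\text{whenever }f\in\mathcal V_\ell\setminus\mathcal V_{\ell-1}\text{ and }0\ne g\in\mathcal V_\ell.\tag{9}$$
This is clear for $\ell=0$. For $\ell\ge1$, the induction hypothesis expresses $f$ and $g$ as polynomials over $\mathcal K_{\ell-1}$ in algebraically independent error functions. Since $f$ has degree one and $g\ne0$, their product has positive degree, which proves (9).

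Put $f_0:=0$ and $z_\mu:=e^{-f_\mu^2}$ for $0\le\mu\le M$. For $\mu\ne\nu$, both $f_\mu-f_\nu$ and $f_\mu+f_\nu$ are nonzero, and at least one lies outside $\mathcal V_{\ell-1}$. By (8) and (9), $z_\mu/z_\nu\notin\mathcal K_\ell$.

The field $\mathcal F:=\mathcal K_\ell(z_1,\dots,z_M)$ is a Picard–Vessiot extension for the system $z_\mu'=-2f_\mu f_\mu'z_\mu$. Its Galois group acts by $\tau z_\mu=\chi_\mu(\tau)z_\mu$ with $\chi_\mu(\tau)\in\mathbb C\setminus\{0\}$, and is therefore commutative. By the fixed-field theorem, the characters $\chi_0=1,\chi_1,\dots,\chi_M$ are distinct.

Suppose the claim fails. Since $y_\mu'=2\pi^{-1/2}f_\mu'z_\mu\in\mathcal F$, Ostrowski's theorem gives $Y:=\sum_\mu c_\mu y_\mu\in\mathcal F$, say with $c_1\ne0$. For each $\tau$, the function $\sum_\mu c_\mu\chi_\mu(\tau)y_\mu$ has the same derivative as $\tau Y$, so it also lies in $\mathcal F$. Distinct characters are linearly independent, and hence $y_1\in\mathcal F$.

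Comparing derivatives shows that $\tau y_1-\chi_1(\tau)y_1$ is constant for every $\tau$. Choose $\tau_0$ with $\chi_1(\tau_0)\ne1$. Then choose $c\in\mathbb C$ such that $\tilde y:=y_1+c$ satisfies $\tau_0\tilde y=\chi_1(\tau_0)\tilde y$. If $\tau\tilde y=\chi_1(\tau)\tilde y+d$, commutation with $\tau_0$ gives $d=\chi_1(\tau_0)d$, so $d=0$. Thus $\tilde y/z_1$ is fixed by the whole group and lies in $\mathcal K_\ell$.

Now $\tilde y/z_1=\psi(f_1)$, where $\psi(t):=e^{t^2}(\operatorname{erf}t+c)$. Evaluating at $\pm r$ gives $\mathfrak M(r,\psi)\ge e^{r^2}\operatorname{erf}r$. By (8), $f_1\in\mathcal A_{\ell-1}$, contradicting (9) with $g=1$. This proves the claim.

Finally, suppose a combination as in (I), with all coefficients nonzero, is affine. Let $\ell$ be minimal such that all $f_\mu\in\mathcal V_\ell$. The affine function and the terms with $f_\mu\in\mathcal V_{\ell-1}$ lie in $\mathcal K_\ell$. Each remaining term is $\operatorname{erf}f_\mu$ times a nonzero element of $\mathcal K_\ell$. This contradicts the claim. ∎
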